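# Uncertainty quantification with two metrics: minimax rates, up to logarithms, for prediction balls in every norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lugosi and Matabuena build prediction regions from two metrics: one defines the center and the other defines the ball around it. We determine how well their oracle ball can be estimated when the center is the ordinary conditional mean and the ball comes from the norm of an arbitrary separable Banach space. We assume bounded responses, an affine mean, a bounded nondegenerate design, and a Lipschitz distribution function for the residual distance. The error is the probability of the symmetric difference.

In the homoscedastic case, the minimax error lies between $c\,\omega_n/(\log n)^7$ and $C\omega_n$. Here $\omega_n$ is the largest expected distance by which a sum of $n$ randomly signed steps of length $1/n$ leaves the unit ball. The constants do not depend on the space, and split conformal prediction attains the upper bound. We prove a heteroscedastic counterpart for a uniform design.

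The known error bound is linear in the error of the center. We show that no fixed space admits a uniform bound with a power larger than $3/2$, and that $\ell_{3/2}$ attains this power. For unrestricted bounded curves with the supremum norm, no method is uniformly consistent.

## 1 Introduction

### 1.1 Motivation and goal

In the framework of Lugosi and Matabuena (2024), the response space carries two distances. The conditional Fréchet mean $m$ is computed with $d_1$, and the prediction region is a $d_2$-ball around an estimate of $m$. In their handwriting and glucose applications, for instance, $d_1$ is an $L^2$ distance and $d_2$ is the supremum distance.

Their Proposition 4 bounds the error of the region by a multiple of $\mathbb E\,d_2(\widetilde m(X),m(X))$, plus the error of the radius. This bound might be improved in two ways.

1. **A better analysis.** A poor center can still classify most responses correctly as inside or outside the ball.
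2. **A better method.** The fitted residual distances are biased. One could correct the bias, or use regions that are not balls.

We measure both possible gains, for all norms $d_2$ at once, when $m$ is an affine conditional expectation. The first gain can be polynomial in the sample size. The second is at most polylogarithmic in the worst case.

### 1.2 Notation and problem definition

Let $(\mathcal Y,\|\cdot\|)$ be a nonzero real separable Banach space, and let $d_2$ be its distance. Let $d_1$ come from any continuous inner product on $\mathcal Y$, such as the Euclidean one on $\mathbb R^d$ or the $L^2$ one on $C[0,1]$. The conditional Fréchet mean is then $m(x)=\mathbb E(Y\mid X=x)$.

The predictor $X\in\mathbb R^p$ has a fixed law $P_X$ with bounded support and invertible covariance $\Sigma$. Fix $\alpha\in(0,1)$ and $L\ge4$, and put $\alpha_0=\min(\alpha,1-\alpha)$. Define
$$G(t,x)=\mathbb P(\|Y-m(x)\|\le t\mid X=x),\qquad q(x)=\inf\{t:G(t,x)\ge1-\alpha\}.$$
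The oracle region is the closed ball $C^\alpha(x)=\mathcal B(m(x),q(x))$.

**Assumption 1.** On the support of $P_X$:

1. $\|Y\|\le2$;
2. $m$ is affine, that is, the global Fréchet model holds;
3. each function $G(\cdot,x)$ is $L$-Lipschitz on $\mathbb R$.

Among these distributions, $\mathcal P_{\rm hom}$ consists of those for which $G(t,x)$ does not depend on $x$. The larger class $\mathcal P_{\rm het}$ consists of those with $|G(t,x)-G(t,x')|\le L|x-x'|$ for all $t,x,x'$.

**Definition 1.** For a measurable region $\widehat C$ built from an i.i.d. sample $\mathcal D_n$, let
$$\mathcal E(\widehat C)=\mathbb P\big(Y\in\widehat C(X)\,\triangle\,C^\alpha(X)\mid\mathcal D_n\big),\qquad 
\mathfrak R_n^{\rm hom}=\inf_{\widehat C}\sup_{\mathcal P_{\rm hom}}\mathbb E\,\mathcal E(\widehat C).$$
Define $\mathfrak R_n^{\rm het}$ in the same way. The infimum covers regions of any shape, with or without a coverage guarantee.

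**Definition 2.** With $\epsilon_1,\epsilon_2,\dots$ independent uniform signs, let
$$\sigma_n=\sup_{\|z_j\|\le1}\mathbb E\Big\|\frac1n\sum_{j=1}^n\epsilon_jz_j\Big\|,\qquad
\omega_n=\sup_{\|v\|\le1,\ \|z_j\|\le1}\mathbb E\Big(\Big\|v+\frac1n\sum_{j=1}^n\epsilon_jz_j\Big\|-1\Big)_+ .$$

Thus $\sigma_n$ measures how far a random walk travels, and $\omega_n$ measures how far it leaves the unit ball. We always have $1/(5\sqrt n)\le\omega_n\le\sigma_n\le1$; the first inequality is in Lemma 1.

### 1.3 Contributions

All of the following results are under Assumption 1.

1. **Homoscedastic case.** In every space, $\mathfrak R_n^{\rm hom}$ equals $\omega_n$ up to constants and a factor $(\log n)^7$ (Theorem 1). The lower bound is the main contribution.
2. **Heteroscedastic case.** For a uniform design, the rate is $\omega_n+n^{-1/(p+2)}$, up to the same factor on the first term (Theorem 2).
3. **Comparison with the center.** The minimax error of the center has order $\sigma_n$ (Proposition 3). In a fixed space, the largest possible power of $\sigma_n$ in a bound for the region is $3/2$. Uniform consistency is possible exactly when the space has nontrivial type (Corollary 4).

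### 1.4 Literature overview

#### 1.4.1 Uncertainty quantification

The model, the loss and the two algorithms are due to Lugosi and Matabuena (2024, 2025), who prove consistency and upper bounds. They build on split conformal prediction (Vovk et al., 2005), the nearest neighbor intervals of Györfi and Walk (2019), and global Fréchet regression (Petersen and Müller, 2019).

Lei et al. (2018) and Angelopoulos et al. (2024, Section 5.4) derive convergence to an oracle region from convergence of the fitted regression function or score. Ohn (2026) proves minimax lower bounds for a different target, the conditional highest-density set. The exponent $1/(p+2)$ is classical (Stone, 1982). We know of no earlier minimax bound for mean-centered prediction balls in a general norm.

#### 1.4.2 Estimation in normed spaces

Estimation of the mean itself is studied by Lugosi and Mendelson (2019) for general norms and by Aden-Ali et al. (2026) for $\ell_s$ norms.

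Our lower bound uses priors with matching moments. This method was developed by Lepski et al. (1999), Cai and Low (2011), Jiao et al. (2015), and Wu and Yang (2016). In particular, Jiao et al. found a transition at exponent $3/2$ for power sums of a discrete distribution. That is the mechanism behind our $\ell_s$ example.

Those arguments treat functionals built from a sum or integral of one scalar function. A general norm has no such form. The new step here is an extremal choice of scale that makes moment matching work for every norm.

## 2 Mathematical models

The following procedure contains Algorithms 1 and 2 of Lugosi and Matabuena (2024), with least squares for the center and the usual conformal rank for the radius.

**Algorithm A$(k)$.**

1. Split the sample into $n_1=\lfloor n/2\rfloor$ training points and $n_2=n-n_1$ calibration points.
2. On the training points, compute
$$\widetilde m(x)=\frac1{n_1}\sum_iw_i(x)Y_i,\qquad w_i(x)=1+(X_i-\overline X)^\top\widehat\Sigma^{-1}(x-\overline X).$$
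Here $\widehat\Sigma$ is the empirical covariance with divisor $n_1$. If it is singular, put $\widetilde m=0$.
3. Take the $k$ calibration points nearest to $x$. Let $\widetilde q(x)$ be the $\lceil(1-\alpha)(k+1)\rceil$-th smallest of their residuals $\|Y_i-\widetilde m(X_i)\|$, or $\infty$ if this rank exceeds $k$.
4. Return $\mathcal B(\widetilde m(x),\widetilde q(x))$.

For $k=n_2$ this is split conformal prediction, with marginal coverage at least $1-\alpha$.

### 2.1 Homoscedastic case

**Theorem 1.** There are constants $c=c(\alpha)>0$ and $C=C(\alpha,L,P_X)$ such that, for every space $\mathcal Y$ and every $n\ge2$,
$$c\Big(\frac1{\sqrt n}+\frac{\omega_n}{(\log n)^7}\Big)\le\mathfrak R_n^{\rm hom}\le C\omega_n .$$
Algorithm A$(n_2)$ attains the upper bound. The lower bound holds even if $Y$ is known to be independent of $X$.

*Proof.* See Appendices A.2–A.5. ∎

**Remark 1.** Since the constants do not depend on $\mathcal Y$, the dimension and the norm may vary with $n$.

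**Remark 2.** The idea of the lower bound is as follows. Perturb the mean in $K$ directions, keeping the total variance of the coefficients near $1/n$. For $K=1$, distances change by at most about $n^{-1/2}$. For $K=n$, they can change by about $\omega_n$. If $\omega_n$ is much larger than $n^{-1/2}$, then at some intermediate $K$ a dense perturbation has a noticeably larger effect than a sparse one with the same variance.

We modify these two perturbations so that many moments agree and the sample cannot distinguish them. We then find a second direction on which they have almost the same effect. This is needed because a change common to all directions would be absorbed by the radius.

### 2.2 Heteroscedastic case

**Theorem 2.** Let $X$ be uniform on $[0,1]^p$. There are constants $c,C>0$, depending only on $\alpha,L,p$, such that for every space $\mathcal Y$ and every $n\ge2$,
$$c\Big(n^{-1/(p+2)}+\frac{\omega_n}{(\log n)^7}\Big)\le\mathfrak R_n^{\rm het}\le C\big(n^{-1/(p+2)}+\omega_n\big).$$
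Algorithm A$(k)$ with $k=\lceil n_2^{2/(p+2)}\rceil$ attains the upper bound.

*Proof.* See Appendices A.2 and A.6. ∎

### 2.3 Comparison with the error of the center

**Proposition 3.** For $n\ge2$, with constants that do not depend on $\mathcal Y$,
$$\inf_{\widehat m}\sup_{\mathcal P_{\rm hom}}\mathbb E\|\widehat m(X)-m(X)\|\asymp\sigma_n .$$

Hence a bound that is linear in the error of the center cannot give a uniform rate better than $\sigma_n$.

Recall that $\mathcal Y$ has *type* $t\in[1,2]$ if $\mathbb E\|\sum_j\epsilon_jz_j\|\le C_t(\sum_j\|z_j\|^t)^{1/t}$ for all finite sequences. Let $t_*$ be the supremum of its types.

**Corollary 4.** Fix the space $\mathcal Y$.

1. If $t_*>1$, then $\mathfrak R_n^{\rm hom}\to0$. If $t_*=1$, then $\mathfrak R_n^{\rm hom}\ge c(\alpha)>0$ for all $n$.
2. For every $\kappa>3/2$ there is $c>0$ such that $\mathfrak R_n^{\rm hom}\ge c\,\sigma_n^\kappa$ for all $n\ge2$.
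3. If $\mathcal Y=\ell_{3/2}$, then $\mathfrak R_n^{\rm hom}\asymp\sigma_n^{3/2}=n^{-1/2}$.

Both results are proved in Appendix A.7.

## 3 Examples

**Proposition 5.** The following hold with absolute constants.

1. For $\ell_s^d$ with $1\le s\le2$ and $1\le d\le\infty$,
$$\omega_n\asymp n^{-1/2}+\min(d,n)^{1-s/2}\,n^{-s/2}.$$
If $d=\infty$, then $\sigma_n=n^{1/s-1}$.
2. For $\ell_\infty^d$ with $d<\infty$, $\ \omega_n\asymp\sigma_n\asymp\min\{1,\sqrt{\log(2d)/n}\}$.
3. For any space $\mathbb R\times\mathcal Y_0$ with the norm $|u|+\|y\|_{\mathcal Y_0}$, $\ \omega_n\asymp\sigma_n$.

*Proof.* See Appendix A.7. ∎

**Example 1 (sequence norms).** In $\ell_s$ with $3/2\le s\le2$, the homoscedastic minimax rate is exactly $n^{-1/2}$. In this range the center has that rate only for $s=2$. For $1<s<3/2$, the rate of the region is $n^{-(s-1)}$ up to logarithms. In the setting of Theorem 2, the transition moves from $s=3/2$ to $s=1+1/(p+2)$.

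**Example 2 (prediction bands).** For curves recorded on $d$ grid points with the supremum norm, the homoscedastic rate is $\min\{1,\sqrt{\log(2d)/n}\}$ up to powers of $\log n$. The space $C[0,1]$ has $t_*=1$, so no method is uniformly consistent there. The same holds for $\ell_1$.

**Example 3 (equivalent norms).** On $\ell_{3/2}$, replace the norm by $|y_1|+\|(y_2,y_3,\dots)\|_{3/2}$. This changes distances by a factor of at most two, and the center keeps the rate $n^{-1/3}$. The homoscedastic rate of the region deteriorates from $n^{-1/2}$ to $n^{-1/3}$, up to logarithms.

## 4 Discussion

Under the assumptions of Theorems 1 and 2, the algorithms of Lugosi and Matabuena are minimax optimal up to logarithms, whichever norm is chosen for $d_2$. Their existing error bound can be polynomially loose, and Corollary 4 says by how much.

We have not optimized the power of the logarithm, and we do not determine whether some logarithmic gap is necessary. The lower bounds allow responses throughout a ball of $\mathcal Y$, so shape constraints such as monotonicity of quantile functions may permit faster rates. The lower bounds also apply to any larger regression model, but the matching upper bounds use an affine mean.

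## References

- Aden-Ali, I., Cherapanamjeri, Y., Høgsgaard, M. M., Larsen, K. G., and Zhivotovskiy, N. (2026). Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176.
- Angelopoulos, A. N., Barber, R. F., and Bates, S. (2024). Theoretical foundations of conformal prediction. arXiv:2411.11824.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Györfi, L. and Walk, H. (2019). Nearest neighbor based conformal prediction. *Annales de l'ISUP* 63.
- Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* 61.
- Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J., and Wasserman, L. (2018). Distribution-free predictive inference for regression. *J. Amer. Statist. Assoc.* 113.
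- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Lugosi, G. and Matabuena, M. (2024). Uncertainty quantification in metric spaces. arXiv:2405.05110.
- Lugosi, G. and Matabuena, M. (2025). Conformal and kNN predictive uncertainty quantification algorithms in metric spaces. arXiv:2507.15741.
- Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields* 175.
- Maurey, B. and Pisier, G. (1976). Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* 58.
- Ohn, I. (2026). Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909.
- Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47.
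- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World.* Springer.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

## Appendix A. Theory

### A.1 Properties of the modulus

The function $f(y)=(\|y\|-1)_+$ is convex and $1$-Lipschitz. For a bounded random vector $S$, an integer $l\ge0$ and $b\ge0$, define
$$\Gamma(S)=\sup_{y\in\mathcal Y}\{\mathbb Ef(y+S)-f(y)\},\qquad g(l,b)=\sup_{\|z_j\|\le1}\Gamma\Big(b\sum_{j=1}^l\epsilon_jz_j\Big).$$

**Lemma 1.**

(a) $\Gamma(S)=\sup_{\|v\|=1}\mathbb Ef(v+S)$ and $\omega_n=g(n,1/n)$. In the definitions of $g$ and $\sigma_n$, the $z_j$ may be restricted to unit vectors.

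(b) If $W$ and $S$ are independent, then $\mathbb Ef(W+S)\le\mathbb Ef(W)+\Gamma(S)$. In particular, $\Gamma$ is subadditive over independent sums.

(c) The function $g$ is nondecreasing in both arguments. Also $g(l+l',b)\le g(l,b)+l'b$, and $g(l,tb)\le t\,g(l,b)$ for $0\le t\le1$.

(d) Let $V_1,\dots,V_l$ be independent with $\|V_j\|\le b$. Then $\Gamma(\sum V_j)\le g(l,b)$ if they are symmetric, and $\Gamma(\sum V_j)\le g(l,2b)$ if they are centered.

(e) For $M\ge1$, $g(l,Mb)\le4M^2g(l,b)$. For $1\le K\le n$, $\omega_n\ge g(K,(6nK)^{-1/2})$. In particular, $\omega_n\ge1/(5\sqrt n)$.

(f) If $\|v\|=1$ and $v^*$ is a norm-one functional with $v^*(v)=1$, then
$$0\le f(v+y)-(\|v+y\|-1)\le|v^*(y)|.$$

*Proof.* (a) If $\|y\|>1$, then $f(y+S)-f(y)\le f(y/\|y\|+S)$. Every point of the unit ball is a convex combination of two unit vectors, and the expectations are convex in $y$ and in each $z_j$.

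(b) Condition on $W$.

(c) Monotonicity holds because the $z_j$ may be shortened or set to zero. The second claim is the Lipschitz property. The third follows from $f(v+tS)\le tf(v+S)$ for $\|v\|=1$.

(d) In the symmetric case, insert independent signs and condition on the $V_j$. In the centered case, Jensen's inequality lets us replace $V_j$ by $V_j-V_j'$, with $V_j'$ an independent copy.

(e) Use each $z_j$ exactly $J$ times. Its coefficient is then $b$ times a sum of $J$ signs. By Hölder's inequality with the second and fourth moments, this sum has mean absolute value at least $\sqrt{J/3}$. Jensen's inequality, conditionally on the signs of the coefficients, together with (b), gives
$$g\big(l,b\sqrt{J/3}\big)\le g(Jl,b)\le J\,g(l,b).$$
Take $J=\lceil3M^2\rceil$ for the first claim and $J=\lfloor n/K\rfloor$ for the second. For the third, use $K=1$ and $g(1,b)\ge b/2$.

(f) The middle expression equals $(1-\|v+y\|)_+$, and $\|v+y\|\ge1+v^*(y)$. ∎

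### A.2 The upper bounds in Theorems 1 and 2

Constants in this subsection depend only on $\alpha,L,P_X$. By Chebyshev's inequality, the event $\Omega=\{\widehat\Sigma\succeq\Sigma/2\}$ has probability at least $1-C/n$. On $\Omega$, we have $|w_i(x)|\le C$ throughout the support of $P_X$. We condition on all predictors, including $X=x$, and assume that $\Omega$ holds.

**Step 1: a fixed threshold.** Let $x'$ be in the support, and let $Y'$ be a fresh response at $x'$. Put $R=\|Y'-m(x')\|$ and $\widetilde R=\|Y'-\widetilde m(x')\|$. Given the training sample, let $\widetilde G(\cdot,x')$ be the distribution function of $\widetilde R$, and let $e(t,x')$ be the probability that exactly one of $R,\widetilde R$ is at most $t$. With $t_0=(1-\alpha)/(2L)$, we claim that
$$\big(\mathbb E\,e(t,x')^2\big)^{1/2}\le C\omega_n\qquad\text{for all }t\ge t_0. \tag{1}$$

Least squares reproduces affine functions, so
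$$H:=m(x')-\widetilde m(x')=-\frac1{n_1}\sum_iw_i(x')\,(Y_i-m(X_i)).$$
The summands of $H$ are independent, centered, and of norm at most $C/n$. Set
$$\phi(y)=\max(\|y\|,t_0/2)=\tfrac{t_0}2\big(1+f(2y/t_0)\big).$$
Jensen's inequality and Lemma 1(c)–(e) give $0\le\mathbb E\phi(y+H)-\phi(y)\le C\omega_n$ for every $y$. By the bounded differences inequality, the fourth central moment of $\phi(y+H)$ is at most $C/n^2$. Hence
$$\mathbb E\big(\phi(y+H)-\phi(y)\big)^4\le C\omega_n^4 .$$

Take $y=Y'-m(x')$. If exactly one of $R,\widetilde R$ is at most $t$, then
$$|\phi(y+H)-\phi(y)|\ge|\phi(y)-t|\ge|R-t|/2.$$
Given $Y'$, this has probability at most $\min\{1,C\omega_n^4/(R-t)^4\}$. Minkowski's integral inequality now yields
$$\big(\mathbb E\,e(t,x')^2\big)^{1/2}\le\mathbb E\min\Big\{1,\frac{C\omega_n^2}{(R-t)^2}\Big\}\le L\int_{\mathbb R}\min\Big\{1,\frac{C\omega_n^2}{u^2}\Big\}\,du ,$$
which proves (1).

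**Step 2: the empirical radius.** Let $\widehat G$ be the empirical distribution function of the $k$ residuals used at $x$. Put $b=0$ in the homoscedastic case. Otherwise put $b=L\rho$, where $\rho$ is the distance from $x$ to its $k$-th neighbor. Let $\delta=\omega_n+k^{-1/2}+b$.

Given the training sample, $\widehat G(t)$ has variance at most $1/k$, and its mean is the average of $\widetilde G(t,X_i)$ over the neighbors. Since $|\widetilde G-G|\le e$, inequality (1) shows that for $t\ge t_0$ the variable
$$F(t)=|\widehat G(t)-G(t,x)|+|\widetilde G(t,x)-G(t,x)|+2/k$$
satisfies $\mathbb EF(t)^2\le C\delta^2$.

For $0<u\le\alpha_0/2$, choose $t_\pm$ with $G(t_\pm,x)=1-\alpha\pm u$. The Lipschitz condition gives $t_\pm\ge t_0$. If $F(t_-)<u$ and $F(t_+)<u$, then $t_-\le\widetilde q(x)\le t_+$, and therefore
$$Q:=|\widetilde G(\widetilde q(x),x)-(1-\alpha)|\le2u.$$
Thus $\mathbb P(Q>2u)\le C\delta^2/u^2$. Since $Q\le1$, this extends to all $u>0$ after enlarging $C$. Integration gives $\mathbb EQ\le C\delta$.

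Compare both the output and the oracle ball with $\mathcal B(\widetilde m(x),q(x))$. Balls with a common center are nested, so the error at $x$ is at most $2e(q(x),x)+Q$. Its expectation is at most $C\delta$. Taking $k=n_2$ proves the upper bound of Theorem 1.

For the uniform design, the ball of radius $\rho$ around $x$ has probability at least $c\rho^p$, and this probability has mean $k/(n_2+1)$. Hence $\mathbb E\rho\le C(k/n)^{1/p}$, which proves the upper bound of Theorem 2. ∎

### A.3 Reduction to two rays

Let $U$ be uniform on $I=[(1+\alpha)/2,\,1+\alpha/2]$. Its $(1-\alpha)$-quantile is $1$, and $\bar u=\mathbb EU\in[3/4,5/4]$. A *ray model* is a distribution of the form
$$Y=UV,\qquad S:=-\mathbb EY,\qquad\|S\|\le1/8,$$
where $V$ takes finitely many values on the unit sphere and $U,V,X$ are independent.

For a unit vector $v$, the function $u\mapsto\|uv+S\|$ is convex. Comparing its values at $0$ and $1/2$ shows that its slope on $[1/2,\infty)$ is at least $1-4\|S\|\ge1/2$. So the residual has density at most $4$, and every ray model belongs to $\mathcal P_{\rm hom}$.

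Write $\gamma_v(u)=\|uv+S\|-u$, so that $|\gamma_v|\le\|S\|$. The oracle radius satisfies $|q-1|\le\|S\|$. There is a unique $u_v\ge1/2$ with $\|u_vv+S\|=q$, and
$$|u_v-1|\le2\|S\|. \tag{2}$$
For fixed unit vectors $v,v'$, put
$$\Delta=u_{v'}-u_v=\gamma_v(u_v)-\gamma_{v'}(u_{v'}).$$

**Lemma 2.** Consider two priors, $i=0,1$, on ray models in which $\mathbb P(V=v)$ and $\mathbb P(V=v')$ are at least $1/8$. Suppose that, for some numbers $\Delta_0,\Delta_1$ and $\delta>0$:

1. the two marginal laws of $\mathcal D_n$ are within $1/5$ in total variation;
2. $|\Delta_1-\Delta_0|\ge4\delta$;
3. under prior $i$, with probability at least $0.9$, we have $\|S\|\le\alpha_0/4$ and $|\Delta-\Delta_i|\le\delta$.

Then $\mathfrak R_n^{\rm hom}\ge\delta/30$.

*Proof.* Given a region $\widehat C$, define
$$\widehat u_v=\frac{1+\alpha}2+\int\operatorname{Leb}\{u\in I:uv\in\widehat C(x)\}\,P_X(dx),\qquad\widehat\Delta=\widehat u_{v'}-\widehat u_v .$$
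If $\|S\|\le\alpha_0/4$, then $u_v\in I$ by (2). For $u\in I$, the oracle ball contains $uv$ exactly when $u\le u_v$. Hence $\mathcal E(\widehat C)\ge|\widehat u_v-u_v|/4$, and likewise for $v'$. This gives $\mathcal E(\widehat C)\ge|\widehat\Delta-\Delta|/8$.

The test that selects the $\Delta_i$ nearest to $\widehat\Delta$ errs with probability at least $0.4$ under one of the priors. Under that prior, $\mathcal E(\widehat C)\ge\delta/8$ with probability at least $0.3$. ∎

As a first application, take $v'=-v$ and $\mathbb P(V=\pm v)=(1\pm\theta)/2$, with $\theta=0$ or $\theta=\alpha_0/(5\sqrt n)$. Then $\|S\|\le\alpha_0/4$ and $\Delta=-2\theta\bar u$. The $\chi^2$ divergence between the two sample laws is at most $e^{1/100}-1$. Lemma 2 gives
$$\mathfrak R_n^{\rm hom}\ge c(\alpha)\,n^{-1/2}. \tag{3}$$

### A.4 Two priors with matching moments

Let $\rho_b$ denote the law of $b\epsilon_1$. The dense law $\rho_1$ and the sparse law $\frac34\rho_0+\frac14\rho_2$ have equal variances. A rare modification makes many more moments agree.

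**Lemma 3.** Let $N\ge1$ be an integer and let $T\ge2$. There are $0\le r\le17T^{-4}$ and symmetric probability laws $\nu_0,\nu_1$ on $[-TN,TN]$ such that
$$\pi_1=(1-r)\rho_1+r\nu_1,\qquad\pi_0=(1-r)\big(\tfrac34\rho_0+\tfrac14\rho_2\big)+r\nu_0$$
have equal moments up to order $2N$.

*Proof.* Let $t_j=T^2j^2$ for $1\le j\le N$. For the nodes $0,t_1,\dots,t_N$, the Lagrange polynomial of $t_j$ is
$$P_j(t)=c_j\frac t{t_j}\prod_{i\ne j}\Big(1-\frac t{t_i}\Big),\qquad
|c_j|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(N!)^2}{(N-j)!\,(N+j)!}\le2,$$
where $i$ ranges over $1,\dots,N$. Put
$$h_j=P_j(1)-\tfrac14P_j(4)=\frac{c_j}{t_j}\Big[\prod_{i\ne j}\Big(1-\frac1{t_i}\Big)-\prod_{i\ne j}\Big(1-\frac4{t_i}\Big)\Big].$$
All factors lie in $[0,1]$, so the bracket lies between $0$ and $\sum_i3/t_i\le5/T^2$. Therefore $h:=\sum_j|h_j|\le17T^{-4}$.

For every polynomial $P$ of degree at most $N$, interpolation gives
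$$P(1)-\tfrac34P(0)-\tfrac14P(4)=\sum_jh_j\big(P(t_j)-P(0)\big).$$
Consequently the positive symmetric measures
$$\rho_1+\sum_j\big(h_j^-\rho_{Tj}+h_j^+\rho_0\big)\qquad\text{and}\qquad\tfrac34\rho_0+\tfrac14\rho_2+\sum_j\big(h_j^+\rho_{Tj}+h_j^-\rho_0\big)$$
have equal moments up to order $2N$. Both have mass $1+h$. Normalize them and take $r=h/(1+h)$. ∎

### A.5 The lower bound in Theorem 1

Constants $c,C$ in this subsection are absolute. Set
$$N=\lceil\log n\rceil,\qquad T=40N^2,\qquad A=TN,\qquad\tau=\frac1{24A\sqrt n}.$$
Take $\pi_0,\pi_1$ from Lemma 3. Then $A\sqrt r\le1/(8N)$, and both priors have second moment at most $2$.

**Step 1: the number of directions.** For $1\le l\le n$, let $a_l=g(l,\tau/\sqrt l)$. Choose $K\le n$ to maximize $a_KK^{-1/N}$, and write $a=a_K$. Since $n^{1/N}\le e$, Lemma 1(e) gives
$$a\ge\frac{a_n}e\ge\frac{c\,\omega_n}{N^6}. \tag{4}$$

We may assume that $n\ge n_0(\alpha)$ and
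$$a/N\ge C_0n^{-1/2}, \tag{5}$$
where $n_0$ and the absolute constant $C_0\ge1$ are fixed in Step 6. Otherwise the theorem follows from (3), (4) and $\omega_n\le1$. In particular, $a\ge4\tau$.

The choice of $K$ has the following consequence. If $B\sim\operatorname{Bin}(K,\lambda)$ and $b\sqrt\lambda\le1$, then
$$\mathbb E\,g\big(B,b\tau/\sqrt K\big)\le b\sqrt\lambda\,\big(\lambda^{1/N}a+2\tau\big). \tag{6}$$
To see this, put $l=\lfloor\lambda K\rfloor$. If $l\ge1$, Lemma 1(c) and maximality give
$$g\big(l,b\tau/\sqrt K\big)\le b\sqrt{l/K}\,a_l\le b\sqrt\lambda\,\lambda^{1/N}a.$$
If $l=0$, the left side is zero. Moreover,
$$\mathbb E(B-l)_+\le\sqrt{\lambda K}+(\lambda K-l)\le2\sqrt{\lambda K},$$
and each additional step costs at most $b\tau/\sqrt K$. This proves (6).

**Step 2: a direction that separates the priors.** By Lemma 1(a), choose unit vectors $v,z_1,\dots,z_K$ with
$$\mathbb Ef\Big(v+\frac\tau{\sqrt K}\sum_j\epsilon_jz_j\Big)\ge a-\tau. \tag{7}$$
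Under $\mathbb E_i$, let $\xi_1,\dots,\xi_K$ be i.i.d. with law $\pi_i$. Define
$$S=\frac\tau{\sqrt K}\sum_j\xi_jz_j,\qquad D(y)=\mathbb E_1\|y+S\|-\mathbb E_0\|y+S\|.$$
We always have $\|S\|\le A\tau\sqrt K\le1/24$.

Call $j$ *exceptional* if $\xi_j$ is drawn from the component $\nu_i$. The number $B$ of exceptional indices is $\operatorname{Bin}(K,r)$, so (6) gives
$$\mathbb E\,g\big(B,A\tau/\sqrt K\big)\le\beta:=\frac{a+2\tau}{8N}. \tag{8}$$

Under $\pi_1$, condition on the exceptional set. By Jensen's inequality, deleting the exceptional terms cannot increase $\mathbb E_1f(v+S)$. Filling their places with fresh signs produces the sum in (7). By Lemma 1(b) and (8), this adds at most $\beta$ on average. Therefore
$$\mathbb E_1f(v+S)\ge a-\tau-\beta.$$

Under $\pi_0$, the nonexceptional coefficients are $0$ or $\pm2$, and the number of nonzero ones is $\operatorname{Bin}(K,(1-r)/4)$. Condition on their positions and on the exceptional set. Lemma 1(b),(d), together with (6) and (8), gives
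$$\mathbb E_0f(v+S)\le4^{-1/N}a+2\tau+\beta\le\Big(1-\frac3{4N}\Big)a+2\tau+\beta.$$

Finally, $\mathbb E_1|v^*(S)|\le2\tau$. Subtracting and applying Lemma 1(f), we obtain
$$D(v)\ge\frac a{2N}-6\tau. \tag{9}$$

**Step 3: moving along a ray.** Split $S$ into its nonexceptional and exceptional terms. Under either prior, Lemma 1 and (8) give
$$\Gamma(4S)\le g\big(K,8\tau/\sqrt K\big)+\mathbb E\,g\big(B,4A\tau/\sqrt K\big)\le256a+64\beta\le Ca.$$

For any unit vector $w$, the function $\gamma_w(u)=\|uw+S\|-u$ is convex and nonincreasing. With $\Lambda_w=4(\gamma_w(1/4)-\gamma_w(1/2))$, it follows that
$$|\gamma_w(u)-\gamma_w(1)|\le\Lambda_w|u-1|\qquad\text{for }u\ge1/2. \tag{10}$$
Jensen's inequality gives $\mathbb E_i\gamma_w(1/2)\ge0$. Hence
$$\mathbb E_i\Lambda_w\le\mathbb E_i\|w+4S\|-1\le\Gamma(4S)\le Ca. \tag{11}$$

**Step 4: a reference direction.** We claim that some unit vector $v'$ satisfies
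$$D(v')\le Cn^{-1/2}. \tag{12}$$

Let $\zeta_j$ be independent standard normal variables, independent of the $\xi_j$. Put
$$Z=K^{-1/2}\sum_j\zeta_jz_j,\qquad\mu=\mathbb E\|Z\|\le\sqrt n,\qquad W=Z/\mu.$$
The Efron–Stein inequality gives $\operatorname{Var}\|Z\|\le1$. Jensen's inequality gives $\mathbb E\|K^{-1/2}\sum_j\epsilon_jz_j\|\le2\mu$. By (7), $a-\tau\le2\tau\mu$, so
$$\mu\ge\frac a{4\tau}\ge1.$$
The contraction principle gives $\mathbb E_i\|S\|\le2A\tau\mu$. Since $0\le\mathbb E_i\|y+S\|-\|y\|\le\mathbb E_i\|S\|$, we have $|D(y)|\le2A\tau\mu$ for all $y$.

Now write
$$W+S=\frac1{\mu\sqrt K}\sum_j(\zeta_j+\mu\tau\xi_j)z_j,\qquad|\mu\tau\xi_j|\le\tfrac19 .$$
Relative to the standard normal law, $\zeta_j+\mu\tau\xi_j$ has density $\sum_l\mathbb E_i[(\mu\tau\xi_j)^l]\,H_l/l!$. Here the Hermite polynomials $H_l$ are orthogonal with squared norms $l!$. The terms with $l\le2N$ agree under the two priors. So the total variation distance for one coordinate is at most
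$$\Big(\sum_{l>2N}\frac{9^{-2l}}{l!}\Big)^{1/2}\le9^{-2N}\le n^{-4}. \tag{13}$$
The two laws of $W+S$ are therefore within $n^{-3}$ in total variation. Both satisfy $\mathbb E_i\|W+S\|^2\le C$, so Cauchy–Schwarz gives $|\mathbb ED(W)|\le Cn^{-3/2}$.

It remains to normalize $W$, which is almost surely nonzero. Use (10) and (11) when $\|W\|\ge1/2$, and the uniform bound on $D$ otherwise:
$$\begin{aligned}
\mathbb E\big|D(W)-D(W/\|W\|)\big|
&\le Ca\,\mathbb E\big|\|W\|-1\big|+4A\tau\mu\,\mathbb P(\|W\|<\tfrac12)\\
&\le\frac{Ca}\mu+\frac{16A\tau}\mu\le Cn^{-1/2}.
\end{aligned}$$
Thus $\mathbb ED(W/\|W\|)\le Cn^{-1/2}$, and some realization of $W/\|W\|$ satisfies (12).

**Step 5: the sample cannot distinguish the priors.** Given $\xi$, define $V$ as a mixture. Each of $v,-v,v',-v'$ has weight $1/8$, and $\pm z_j$ has weight $(1\pm\theta_j)/(4K)$, where
$$\theta_j=-\frac{2\tau\sqrt K}{\bar u}\,\xi_j,\qquad|\theta_j|\le\frac19\sqrt{K/n}.$$
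Then $\mathbb E(UV\mid\xi)=-S$, so this is a ray model.

Reveal to the statistician the value of $U$, the mixture label and the sign of each observation. Only the signs attached to the labels $1,\dots,K$ depend on $\xi$. Given the labels, they form independent blocks.

If label $j$ occurs $J$ times, its signs $s_1,\dots,s_J$ have density
$$\sum_{F\subseteq\{1,\dots,J\}}\mathbb E_i\big[\theta_j^{|F|}\big]\prod_{l\in F}s_l$$
relative to the uniform law. By orthogonality, the total variation distance for this block is at most
$$\Big(\sum_{l>2N}\binom Jl\Big(\frac K{81n}\Big)^l\Big)^{1/2}.$$
Since $J\sim\operatorname{Bin}(n,1/(2K))$, we have $\mathbb E\binom Jl\le(n/K)^l/l!$. By Jensen's inequality, the expected distance is at most the quantity in (13). Summing over $j$ shows that the two laws of $\mathcal D_n$ are within $n^{-3}$.

**Step 6: conclusion.** Put $\Delta_i=\mathbb E_i\|v+S\|-\mathbb E_i\|v'+S\|$. By (9) and (12),
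$$\Delta_1-\Delta_0=D(v)-D(v')\ge\frac a{2N}-Cn^{-1/2}.$$

Under either prior, $\mathbb E_i\|S\|\le2\tau\sqrt K\le1/A$. The Efron–Stein inequality gives $\operatorname{Var}_i\|w+S\|\le2\tau^2$. By (11) and the inequalities of Markov and Chebyshev, with probability at least $0.9$ the following hold for both $w=v$ and $w=v'$:
$$\|S\|\le100/A,\qquad\Lambda_w\le Ca,\qquad\big|\|w+S\|-\mathbb E_i\|w+S\|\big|\le20\tau.$$
On this event, (2) and (10) give
$$|\Delta-\Delta_i|\le2\|S\|(\Lambda_v+\Lambda_{v'})+40\tau\le C\Big(\frac a{N^3}+n^{-1/2}\Big).$$

None of these constants depends on $C_0$. Choose $C_0$ and $n_0(\alpha)$ so large that, by (5), the last bound is at most $\delta=a/(10N)$, that $\Delta_1-\Delta_0\ge4\delta$, and that $100/A\le\alpha_0/4$. Lemma 2 and (4) yield
$$\mathfrak R_n^{\rm hom}\ge\frac a{300N}\ge\frac{c\,\omega_n}{N^7}.$$
Together with (3), this proves Theorem 1. ∎

### A.6 The lower bound in Theorem 2

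Since $\mathcal P_{\rm hom}\subset\mathcal P_{\rm het}$, only the term $n^{-1/(p+2)}$ remains. We use a standard hypercube construction.

Partition $[0,1]^p$ into cubes of side $h=1/\lceil n^{1/(p+2)}\rceil$, and give each cube a sign. Let $\theta(x)$ be the sign of the cube containing $x$, times the distance from $x$ to its boundary. Then $\theta$ is $1$-Lipschitz and $|\theta|\le h/2$.

Fix a unit vector $v$ and let $Y=\epsilon Uv$, with $\epsilon$ an independent sign. Given $X=x$, let $U$ have density $2(1+\theta(x)\psi(u))$ on $I$, where $\psi(u)=\alpha$ for $u\le1$ and $\psi(u)=\alpha-1$ for $u>1$. This density lies in $[1,3]$ and $m=0$, so the law belongs to $\mathcal P_{\rm het}$.

We have $G(1,x)=1-\alpha+\alpha(1-\alpha)\theta(x)$. Hence flipping the sign of a cube moves $q(x)$ by at least $c|\theta(x)|$ on that cube. Under the law $P_*$ with $\theta=0$, the two oracle regions then differ by a set of probability at least $ch^{p+1}$.

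Every law in the family dominates $P_*/2$, and the $P_*$-measure of a symmetric difference is additive over the cubes. One flip changes the sample law by at most $Cnh^{p+2}\le C$ in Kullback–Leibler divergence. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) now gives $\mathfrak R_n^{\rm het}\ge ch^{-p}h^{p+1}=ch$. ∎

### A.7 Remaining proofs

**Proof of Proposition 3.** For the upper bound, use $\widetilde m$ on the event $\Omega$ of Appendix A.2, and zero elsewhere. Symmetrization bounds the error by $C\sigma_n+C/n\le C'\sigma_n$.

For the lower bound, fix unit vectors $z_1,\dots,z_n$. Take the ray model that gives $\pm z_j$ the weight $(1\pm\epsilon_j/10)/(2n)$, with random signs $\epsilon_j$. Its mean is $m=\bar u(10n)^{-1}\sum_j\epsilon_jz_j$.

Reveal the labels, and reveal $\epsilon_j$ for every label that occurs. The remaining part $m'$ of the sum is conditionally symmetric, so every estimator has expected error at least $\mathbb E\|m'\|$. Each label is absent with the same probability $(1-1/n)^n\ge1/4$, independently of the signs. Jensen's inequality gives $\mathbb E\|m'\|\ge\mathbb E\|m\|/4$. Now take the supremum over the $z_j$. ∎

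**Proof of Proposition 5.** Write $S=n^{-1}\sum_j\epsilon_jz_j$.

(1) For real $u,w$ and $1\le s\le2$, we have $\frac12(|u+w|^s+|u-w|^s)\le|u|^s+|w|^s$. Hence $\mathbb E\|v+S\|^s\le1+\mathbb E\|S\|^s$ for unit $v$, and Lemma 1(f) gives $\Gamma(S)\le n^{-1/2}+\mathbb E\|S\|^s$. Also,
$$\mathbb E\|S\|^s\le n^{-s}\sum_l\Big(\sum_jz_{jl}^2\Big)^{s/2}\le n^{-s}\min\{n,\ d^{1-s/2}n^{s/2}\}.$$
The first bound in the minimum follows from subadditivity of $t^{s/2}$, and the second from Hölder's inequality.

For the lower bound with $d\ge2$, let $K=\min(d-1,n)$ and $b=(6nK)^{-1/2}$. Take $v,z_1,\dots,z_K$ to be distinct coordinate vectors. Since $Kb^s\le1$, Lemma 1(e) gives
$$\omega_n\ge(1+Kb^s)^{1/s}-1\ge Kb^s/3.$$
The term $n^{-1/2}$, and the case $d=1$, follow from $\omega_n\ge1/(5\sqrt n)$. When $d=\infty$, the moment bound gives $\sigma_n\le n^{1/s-1}$, with equality for distinct coordinate vectors.

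(2) The upper bound on $\sigma_n$ is the maximal inequality for $2d$ sub-Gaussian variables. For $K=\lfloor\log_2(2d)\rfloor$, the space $\ell_1^K$ embeds isometrically in $\ell_\infty^d$. Part (1) then gives the lower bound on $\omega_n$.

(3) Taking $v=(1,0)$ shows that $\omega_n\ge\sigma_n(\mathcal Y_0)$. Hence $\sigma_n\le\sigma_n(\mathcal Y_0)+n^{-1/2}\le6\omega_n$. ∎

**Proof of Corollary 4.** We use the theorem of Maurey and Pisier (1976). If $\mathcal Y$ is infinite-dimensional, then for every $d$ and $\eta>0$ there is a linear map $\iota:\ell_{t_*}^d\to\mathcal Y$ with $(1-\eta)\|y\|\le\|\iota y\|\le\|y\|$. Finite-dimensional spaces have $t_*=2$. We also use that type $t$ implies $\sigma_n\le C_tn^{1/t-1}$.

(1) If $t_*>1$, then $\omega_n\le\sigma_n\to0$, and Theorem 1 applies.

If $t_*=1$, there are unit vectors $z_0,\dots,z_K$ with $\|\sum_jc_jz_j\|\ge(1-\eta)\sum_j|c_j|$ for all real $c_j$. Put
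$$b=\alpha_0/8,\qquad v=z_0,\qquad\bar z=K^{-1}\sum_{j\ge1}z_j,\qquad v'=\bar z/\|\bar z\|.$$
Use the mixture of Step 5 in Appendix A.5. Under the first prior, let $\theta_j=0$, so that $S=0$ and $\Delta=0$. Under the second, let $\theta_j=-2b\epsilon_j/\bar u$, so that $S=bK^{-1}\sum_{j\ge1}\epsilon_jz_j$.

The two sample laws agree unless a label in $\{1,\dots,K\}$ is repeated, so their distance is at most $n^2/K$. Under the second prior, uniformly for $u\in I$,
$$\gamma_v(u)=b+O(\eta),\qquad\gamma_{v'}(u)=bK^{-1}\sum_{j\ge1}\epsilon_j+O(\eta).$$
For small $\eta$ and large $K$, Lemma 2 applies with $\Delta_0=0$, $\Delta_1=b$ and $\delta=b/4$.

(2) If $t_*=1$, use part (1) and $\sigma_n\le1$. If $t_*\ge3/2$, choose a type $t$ with $\kappa(1-1/t)\ge1/2$ and use (3).

If $1<t_*<3/2$, let $\eta\to0$ in the Maurey–Pisier theorem. With Proposition 5, this gives
$$\omega_n\ge\omega_n(\ell_{t_*}^{n+1})\ge c\,n^{1-t_*}.$$
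Since $\kappa>t_*$, there is a type $t$ with $\kappa(1-1/t)>t_*-1$. The strict inequality absorbs the logarithm in Theorem 1.

(3) Apply Theorem 1 and Proposition 5 with $s=3/2$ and $d=\infty$. ∎
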